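# Source Detection on Trees with Worst-Case Delays: A Quasi-Polynomial Price for Hidden Infection Times

Claude

*Autonomous unpublished manuscript*

## 1 Main Body

### 1.1 Problem Formulation

Let $G$ be a finite or infinite tree of maximum degree at most $d+1$, where $d\ge2$. An SI infection starts at a source $s$ at time $t_s=0$ and reaches each node $v$ at an integer time $t_v$. We call it an *$[a,b]$-outbreak* if every transmission takes between $a$ and $b$ time steps. Here $1\le a<b$ are integers, and $b=\infty$ is allowed. No distribution is assumed for the delays.

The search starts from an input node $r$ at distance $l$ from $s$, and $t_r$ is given. After the outbreak is fixed, every other node is independently *hidden* with probability $p\in(0,1)$ and *visible* with probability $q=1-p$. A contact query returns the neighbors of a node. A test query returns $t_v$ if $v$ is visible and nothing if $v$ is hidden. The cost is $c_{cont}n_{cont}+c_{test}n_{test}$, where $n_{cont}$ and $n_{test}$ count the two kinds of query.

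These queries were introduced by Ódor, Vuckovic, Sanchez Ndoye and Thiran [2], whose LS algorithm succeeds with probability $(1-p)^l$. Shamsaie, Salehkaleybar and Thiran [1] proposed Random Walk Search (RWS) and analyzed it on $d$-ary trees without assuming a delay distribution. They obtain:

- success probability at least $(1-p)(1-p(1-1/d))^{l-1}$;
- at most $(d+1)\,l\log t_r$ expected tests, when the transmission path is visible;
- at most $(d+1)\,l\,t_r$ expected contact queries.

We determine how far such guarantees can be improved. Put

$$L=\max\{2,\ln(1/q)\},\qquad \lambda=\frac{b+a}{b-a},\qquad \rho=\frac{\lambda}{\lambda-1}=\frac{a+b}{2a}.$$

When $b=\infty$ we set $\lambda=1$ and do not use $\rho$. The table gives the worst-case number of tests needed to find a visible source with constant probability. The first two rows are for small $q$ and $l\ge1/q$. The third is for fixed $p$ and large $l$.

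| Delays | Trees | Optimal number of tests | Up to a factor |
|---|---|---|---|
| $b<\infty$ | degree at most $d+1$ | $l\exp\big(L^2/(2\ln\lambda)\big)$ | $e^{O(L\ln L)}$ |
| $b<\infty$ | infinite $(d+1)$-regular | $l\,q^{-\rho}$ | $L^{O(1)}$ |
| $a=1,\ b=\infty$ | either class | $l$ if $p^2d<1$; $\ l\ln l$ if $p^2d=1$; $\ l^{\ln(pd)/\ln(1/p)}$ if $p^2d>1$ | $O(1)$ |

The first row is the main result. Even if every transmission takes one or two time steps, there are trees of maximum degree 3 on which the cost per step toward the source exceeds every polynomial in $1/q$.

The lower bounds hold for randomized algorithms that know $G$, may test any node, and only have to *come close*, meaning that they output a node within distance $l/2$ of $s$. The upper bounds all come from one deterministic algorithm with $n_{cont}\le n_{test}+1$. Thus, in the worst case and to the accuracy shown, extra contact queries cannot replace tests, and this algorithm is optimal for all costs $c_{cont}\le c_{test}$.

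We root $G$ at $r$ and write the path to the source as $r=x_0,x_1,\dots,x_l=s$. The depth of $v$ is $|v|$, its subtree is $T_v$, and the deepest common ancestor of $u$ and $v$ is $u\wedge v$. A node counts as its own ancestor. The constants $c,C,q_0>0$, and those in asymptotic notation, depend only on $a,b,d$, except in Section 1.3.5, where they also depend on $p$.

### 1.2 Proposed Method

Our algorithm, Pruned Cluster Search (PCS), needs to know $a$ and $b$ but not $p$, $l$ or $G$. Like the LS+ algorithm of [2], it searches through hidden nodes. It adds a pruning rule based on the quantity

$$\psi(v)=t_v-a|v|.$$

For a visible node $y$ whose time is known, the subroutine Scan($y$) works in rounds. Let $Q_0=\{y\}$ and let $Q_1$ be the set of children of $y$. Round $m\ge1$ is as follows.

1. Test the nodes of $Q_m$ one at a time.
2. Choose as *leader* $z_m$ a visible node of $Q_0\cup\dots\cup Q_m$ with the least $\psi$.
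3. For each $u\in Q_1\cup\dots\cup Q_m$ with $z_m\notin T_u$, put $o=u\wedge z_m$. Mark $u$ permanently as *refuted* if this scan has tested a visible $w\in T_u$ with
$$\operatorname{dist}(o,w)<\lambda\operatorname{dist}(o,u).\tag{1}$$
4. Let $Q_{m+1}$ consist of the children of those hidden nodes of $Q_m$ that have no refuted ancestor.

A scan never passes below a visible node other than $y$. When $b=\infty$, it refutes nothing.

A node with an earlier infection time need not lie on the path to $s$. For this reason PCS keeps up to two scans running.

**Algorithm 1** PCS algorithm

```
s' ← r
A ← {Scan(r)}
while t_{s'} > 0 and some scan in A has a test left do
    each scan in A that has a test left makes its next test
    if a node just tested is visible and was infected before s' then
        s' ← the earliest such node
        A ← {the scan that tested s', Scan(s')}
    end if
end while
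return s'
```

Contact queries are made only at $r$ and at tested nodes, so $n_{cont}\le n_{test}+1$. If a test budget is prescribed, we stop PCS when it is spent.

### 1.3 Theoretical Results

#### 1.3.1 Correctness of PCS

In every analysis of PCS we condition on $s$ being visible. For $k<l$, let $g_k$ be the distance from $x_k$ to the next visible path node. Let $X_k$ be the number of tests in the first $g_k$ rounds of Scan($x_k$), run as if $x_k$ were visible.

**Lemma 1.** If $s$ is visible, PCS returns $s$, and
$$n_{test}\le2\sum_{k<l:\ x_k\text{ visible}}X_k.\tag{2}$$
Consequently $E[n_{test}]\le2(1+q(l-1))\max_kE[X_k]$.

**Proof.** We first show that no path node is refuted. Suppose that a path node $u$ is refuted, with leader $z$ and with $o,w$ as in (1). Put $k=\operatorname{dist}(o,u)\ge1$ and $j=\operatorname{dist}(o,w)$. The infection travels up from $u$ to $o$ and then down to $z$. Also, the times of adjacent nodes differ by at most $b$. Hence
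$$\psi(u)\le\psi(o)-2ak,\qquad \psi(o)\le\psi(z),\qquad \psi(w)\le\psi(u)+(b-a)(j-k).$$
These give $\psi(w)-\psi(z)\le(b-a)j-(b+a)k<0$, contrary to the choice of $z$. Therefore Scan($x_k$) tests the next visible path node in round $g_k$.

Let $y$ be the deepest visible path node found so far, initially $r$. We claim that, while $y\ne s$, Scan($y$) is active and $s'$ is either $y$ or an off-path node tested by Scan($y$).

If $s'=y$, the other active scan, if there is one, now tests only nodes outside $T_y$. These were infected after $y$. If $s'\neq y$, the other scan tests proper descendants of $s'$, which were infected after $s'$. So only Scan($y$) can change $s'$, and a change to an off-path node preserves the claim. When Scan($y$) tests the next visible path node $y'$, we have $s'\notin T_{y'}$ and hence $t_{y'}<t_{s'}$. Then $s'$ becomes $y'$ and Scan($y'$) starts. This proves the claim.

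Each iteration makes at most two tests, one of them in Scan($y$), which gives (2). Finally, $X_k$ is independent of whether $x_k$ is visible. ∎

We call the first $m$ rounds of a scan *$M$-typical* if they contain no tested node $u$ for which at least $M$ tests are made in $T_u$ and the first $M$ of them all find hidden nodes. The next lemma reduces the expected cost to a deterministic question.

**Lemma 2.** Let $\Phi\ge1$ be increasing and unbounded, and let $M_0\ge1$ be an integer. Suppose that for each integer $M\ge M_0$:

- whenever $m\le M$ and the first $m$ rounds are $M$-typical, they contain at most $\Phi(M)$ tests;
- $\Phi(M+1)^2\le e^{qM/2}$.

Then $E[X_k]\le\Phi(M_0)+2(d+3)/q$.

**Proof.** Suppose that $g_k\le M$ and $X_k>\Phi(M)$. Stop the scan after the first round in which the total number of tests exceeds $\Phi(M)$. The rounds so far are not $M$-typical, and they contain at most $(d+2)\Phi(M)$ tests.

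Each test is of a new node, which is hidden with conditional probability at most $p$. So, for each $i$, the $i$-th tested node violates typicality with probability at most $p^M$. Since also $P(g_k>M)\le p^M$, we get
$$P(X_k>\Phi(M))\le(d+3)\Phi(M)e^{-qM}.$$
It follows that
$$E[X_k]\le\Phi(M_0)+\sum_{M\ge M_0}\Phi(M+1)P(X_k>\Phi(M))\le\Phi(M_0)+(d+3)\sum_{M\ge1}e^{-qM/2}.$$
The last sum is at most $2/q$. ∎

#### 1.3.2 Lower Bounds from Hidden Cones

All our lower bounds use trees in which nodes of equal depth have the same positive number of children. We draw a ray $x_0=r,x_1,\dots$ by repeatedly choosing a uniform child, independently of the hidden set, and put $s=x_l$. The infection times will be a function of $s$, with $t_r=al$.

It suffices to bound the probability that a deterministic algorithm comes close. The bound then holds for randomized algorithms by averaging, and hence for each of them on some fixed outbreak. We assume that the algorithm makes at most $N$ tests and never repeats one. We extend it to impossible answer sequences in any way that keeps these two properties.

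We place *checkpoints* $y_0=r,y_1,\dots$ on the ray. They are either equally spaced or are the successive visible nodes. In both constructions, $y_i$ determines all times outside $T_{y_i}$ whenever $|y_i|\le l$.

The *steps* of a run are the input (step 0), the tests, and finally the output. A step is *effective* unless it tests a hidden node. Let $\tau_i$ be the first effective step in $T_{y_i}$, or $\infty$ if there is none. Put $W_i=\tau_{i+1}-\tau_i$, with $W_i=\infty$ if $\tau_{i+1}=\infty$. If the algorithm comes close and $|y_n|\le l/2$, then its output lies in $T_{y_n}$, so
$$W_0+\dots+W_{n-1}\le N+1.\tag{3}$$

Let $\mathcal F_i$ record $y_0,\dots,y_i$, the nodes chosen up to and including step $\tau_i$, and which of the tested ones are visible. It does not record the time returned at step $\tau_i$. It determines $W_0,\dots,W_{i-1}$. Every answer before step $\tau_i$ is either empty or a time determined by $y_i$. Hence, given $\mathcal F_i$, the ray below $y_i$ is uniform and independent of the hidden set, and the untested proper descendants of $y_i$ are still hidden independently with probability $p$.

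**Lemma 3.** Condition on $\mathcal F_i$. Let $x$ be the ray node $D\ge1$ levels below $y_i$, with $|x|\le l$. Suppose that $y_i$ has at least two children and that $x$ has at least $B$ possible values. Suppose that each value has a *cone* $\Lambda(x)$ of at most $\kappa$ nodes such that:

1. $\Lambda(x)$ lies in the subtree of the child of $y_i$ that leads to $x$;
2. outside $\Lambda(x)\cup T_x$, the infection times equal *reference times* that depend only on $y_i$;
3. if all of $\Lambda(x)$ is hidden, then $y_{i+1}\in T_x$.

Then for every real $j>0$,
$$P(W_i\ge j\mid\mathcal F_i)\ge\frac{p^\kappa}{2}-\frac{qj+2}{B}.$$

**Proof.** We may assume $\tau_i<\infty$. The only tested node of $T_{y_i}$ that can be visible is the one at step $\tau_i$. By condition 1, it lies in $\Lambda(x)$ with probability at most $1/2$. So the whole cone is hidden with probability at least $p^\kappa/2$.

Define a reference run by answering all tests of visible nodes with reference times, from step $\tau_i$ on. This run is independent of $x$. Consider its steps $\tau_i,\dots,\tau_i+\lceil j\rceil-1$. The expected number of them that are effective and lie strictly below $y_i$ is at most $qj+2$, where the 2 covers step $\tau_i$ and the output. So with probability at most $(qj+2)/B$, one of them is effective and lies in $T_x$.

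If the cone is hidden and there is no such step, condition 2 shows that the real run agrees with the reference run on all these steps. Condition 3 then gives $W_i\ge j$. ∎

For $b<\infty$ we use the following outbreak. Fix a block length $D$ and put $y_i=x_{iD}$. For a node $w$, write $k=|w\wedge s|$ and $k_0=D\lfloor k/D\rfloor$, and set
$$t_w=\min\big\{a(l-k)+b(|w|-k),\ \ a(l-k_0)+a(|w|-k_0)\big\}.\tag{4}$$
On the path this gives $t_{x_k}=a(l-k)$. Moving down an off-path edge increases the two terms by $b$ and $a$, so their minimum increases by an integer in $[a,b]$. Thus (4) is an $[a,b]$-outbreak. The infection moves quickly along the path, and it moves slowly into each side branch until it appears to have come from the preceding checkpoint.

Inside $T_{y_i}$, take $a(l-iD)+a(|w|-iD)$ as the reference time. Outside $T_{y_i}$, take the true time. For $w\in T_{y_i}\setminus T_x$, where $x=y_{i+1}$, the first term of (4) minus the second equals
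$$(b-a)\operatorname{dist}(y_i,w)-(b+a)\operatorname{dist}(y_i,w\wedge x).$$
Conditions 1–3 therefore hold with
$$\Lambda(x)=\{w\in T_{y_i}\setminus T_x:\ \operatorname{dist}(y_i,w)<\lambda\operatorname{dist}(y_i,w\wedge x)\}.\tag{5}$$

**Lemma 4.** Suppose that every checkpoint has at least two children and at least $B\ge32$ descendants $D$ levels below it. Suppose that every cone (5) has at most $1/(2q)$ nodes. If $l\ge2D$ and $N+1\le lB/(1024qD)$, then an algorithm with $N$ tests comes close with probability at most $e^{-l/(256D)}$.

**Proof.** We have $p^\kappa\ge1-q\kappa\ge1/2$, so Lemma 3 gives $P(W_i\ge B/(16q)\mid\mathcal F_i)\ge1/8$. Let $n=\lfloor l/(2D)\rfloor\ge l/(4D)$. The number of $i<n$ with $W_i\ge B/(16q)$ stochastically dominates $\mathrm{Bin}(n,1/8)$. By (3), coming close forces this number to be at most $n/16$. A binomial variable with mean $\nu$ is at most $\nu/2$ with probability at most $e^{-\nu/8}$, which here is $e^{-n/64}$. ∎

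#### 1.3.3 Bounded Delays on General Trees

**Theorem 1.** Let $b<\infty$ and $q\le q_0$. There is a tree of maximum degree 3 with the following property. For every $l\ge1/q$ and every algorithm that makes at most
$$l\exp\Big(\frac{L^2}{2\ln\lambda}-CL\ln L\Big)$$
tests, there is an $[a,b]$-outbreak with source at distance $l$ on which the algorithm comes close with probability at most $qe^{-ql}$. In particular, this probability is at most $e^{-ql}$ even given that the source is visible.

**Proof.** We build a block with many paths and small cones. It has short bursts of branching at geometrically increasing depths, spaced so that a cone branch starting in one burst ends before the next.

Let $H=\lceil\log_2(1/q)\rceil$ and $R=1/(qL^2)$, and define
$$D_0=0,\qquad D_{j+1}=\lceil\lambda(D_j+H)\rceil.$$
For $j\ge1$ we have $\lambda^j\le D_j\le C_1H\lambda^j$, with $C_1=(\lambda+1)/(\lambda-1)$. Let $I$ be the largest index with $D_I\le R$, so that $I=O(L)$. Put
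$$D=D_I,\qquad h_j=\lfloor\log_2(R/D_{j+1})\rfloor\in[0,H]\quad(0\le j<I).$$
Give a node two children if its depth modulo $D$ lies in some interval $[D_j,D_j+h_j)$, and one child otherwise. For small $q$ we have $h_0\ge1$, so every checkpoint has two children.

We bound the size of a cone (5), measuring depths from its checkpoint. It contains fewer than $D\le R$ path nodes. Every other node in it leaves the path at a depth $k\in[D_j,D_j+h_j)$ for some $j$. Such a node descends from the path node at depth $D_j$, and its own depth is less than $\lambda k<D_{j+1}$. For each $j$ there are at most $2^{h_j}D_{j+1}\le R$ such nodes. Hence, for small $q$,
$$|\Lambda(x)|\le(I+1)R\le1/(2q).$$

The number of paths through a block is $B=2^{h_0+\dots+h_{I-1}}$. Put $L'=\ln(R/(C_1H))=L-O(\ln L)$. For $1\le j\le I$ we have $\ln(R/D_j)\ge\max\{0,L'-j\ln\lambda\}$. For $j>I$ we have $L'-j\ln\lambda<0$. Therefore
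$$\ln B\ge\sum_{j\ge1}\max\{0,L'-j\ln\lambda\}-I\ln2\ge\frac{L'^2}{2\ln\lambda}-O(L)=\frac{L^2}{2\ln\lambda}-O(L\ln L).$$

Since $qD\le L^{-2}$ and $l\ge1/q$, Lemma 4 applies to the stated budget when $C$ is large. It bounds the probability by $e^{-qlL^2/256}$, which is at most $qe^{-ql}$ for small $q$. ∎

We now show that no tree and no choice of delays gives a larger constant in the exponent.

**Theorem 2.** Let $b<\infty$ and $0<p<1$. On every tree of maximum degree at most $d+1$ and every $[a,b]$-outbreak, given that $s$ is visible, PCS returns $s$ and
$$E[n_{test}]\le l\exp\Big(\frac{L^2}{2\ln\lambda}+CL\ln L\Big).$$

**Proof.** Let $M$ be large, and consider the first $m\le M$ rounds of Scan($y$), assumed to be $M$-typical. Let $S$ be the union of the paths from $y$ to the leaders $z_1,\dots,z_m$, so $|S|\le M^2+1$. Every tested node outside $S$ lies in a subtree $T_v$ such that $v\notin S$ and the parent $o_0$ of $v$ is in $S$. There are at most $(d+1)|S|$ such subtrees, and none contains a leader.

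Fix one of them. Let $n_j$ be the number of its tested nodes at distance $j$ from $o_0$, and put $F(\theta)=\sum_{1\le j\le\theta}n_j$ for real $\theta$. The subtree receives $F(M)$ tests in all. We claim that
$$F(\lambda k)\le F(k)+dM\,n_k\qquad\text{for every integer }k\ge1.\tag{6}$$

To prove this, take a tested $u\in T_v$ at distance $k$ from $o_0$. Let $j\le\lambda k$ be the largest distance from $o_0$, not exceeding $\lambda k$, at which a node of $T_u$ is tested. Suppose $j>k$. Then $u$ was not refuted in the round that tested distance $j-1$. The leader of that round is outside $T_v$, so the node $o$ in (1) is an ancestor of $o_0$, say at distance $e\ge0$ from it. Every $w\in T_u$ tested by then satisfies
$$\operatorname{dist}(o,w)\le j-1+e<\lambda(k+e)=\lambda\operatorname{dist}(o,u).$$
All these nodes must therefore be hidden, and by typicality there are fewer than $M$ of them. Every tested proper descendant of $u$ within distance $\lambda k$ of $o_0$ is a child of one of them. So there are at most $dM$ such descendants, and summing over $u$ proves (6).

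To solve (6), put $\varepsilon=1/\ln M$ and $\mu=(1-\varepsilon)\lambda$. For large $M$ we have $\mu\ge\sqrt\lambda$. If $\theta\ge2/\varepsilon$, the interval $[(1-\varepsilon)\theta,\theta]$ contains at least $\varepsilon\theta/2$ integers. One of them, $k$, has $n_k\le2F(\theta)/(\varepsilon\theta)$. Hence
$$F(\mu\theta)\le F(\lambda k)\le F(\theta)\Big(1+\frac{2dM}{\varepsilon\theta}\Big).$$
Let $\theta_i=2\mu^i/\varepsilon$ and $J=\lfloor\ln M/\ln\mu\rfloor$. Then
$$F(\theta_0)\le d^{\theta_0}=M^{2\ln d},\qquad F(\theta_{i+1})\le2dM\mu^{-i}F(\theta_i)\quad(0\le i\le J).$$
Since $\theta_{J+1}>M$,
$$\ln F(M)\le O(\ln M)+\sum_{i=0}^{J}(\ln M-i\ln\mu)\le\frac{\ln^2M}{2\ln\mu}+O(\ln M).$$
Moreover, $1/\ln\mu=1/\ln\lambda+O(1/\ln M)$. Adding up over $S$ and all the subtrees, the first hypothesis of Lemma 2 holds with
$$\Phi(M)=\exp\Big(\frac{\ln^2M}{2\ln\lambda}+C\ln M\Big).$$
The second holds with $M_0=\lceil AL^2/q\rceil$ for a large constant $A$. Since $\ln M_0\le L+O(\ln L)$, Lemmas 1 and 2 give the theorem. ∎

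This cost comes from the variation in the delays. If all delays equal $a$, then $(d+1)l/q$ expected tests find a visible source. Indeed, at $x_k$ we can test the subtree of each child until a visible node $w$ appears or the subtree is exhausted. That child is $x_{k+1}$ exactly when $t_w<t_{x_k}+a\operatorname{dist}(x_k,w)$.

We know of no earlier lower bound on the number of tests in this model. Lecomte, Ódor and Thiran [3] prove tight bounds for a known path with Gaussian delays and no hidden nodes. DePavia, Tani and Vakilian [4] study travel cost in trees where every node reports its distance to the target up to a relative error. Dinitz and Dong [5] use stretched binary trees in a lower bound for exact direction queries. Luo, Tay and Leng [6] let a source choose its spreading rates to evade an estimator that sees a snapshot. The growth rate $\exp(\ln^2M/(2\ln\lambda))$ is familiar from Mahler's functional equation [7], which (6) resembles.

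#### 1.3.4 Bounded Delays on Regular Trees

For bounded delays, trees with full branching, as in [1], are much easier than the worst case.

**Theorem 3.** Let $b<\infty$, $q\le q_0$ and $l\ge1/q$, and let $G$ be the infinite $(d+1)$-regular tree.

1. On every $[a,b]$-outbreak, given that $s$ is visible, PCS returns $s$ and $E[n_{test}]\le C\,l\,q^{-\rho}L^{1+\rho}$.
2. Every algorithm with at most $c\,l\,q^{-\rho}/L$ tests comes close with probability at most $qe^{-ql}$ on some $[a,b]$-outbreak with source at distance $l$.

**Proof.** For part 1, consider the first $m\le M$ rounds of a scan, assumed to be $M$-typical. Put $h=\lceil\log_dM\rceil$ and $h'=h+\lfloor h/(\lambda-1)\rfloor\le\rho h$. We claim that $|Q_{j+1}|\le(d+1)d^{h'}$ for all $j<m$. This is clear if $j\le h'$.

Otherwise, take $v\in Q_{j+1}$ and let $u\in Q_{j-h}$ be its ancestor. No ancestor of $u$ has been refuted by round $j$. If no visible node of $T_u$ had been tested by then, no node of $T_u$ would have been refuted either. All nodes up to $h$ levels below $u$ would then have been tested and found hidden. There are at least $d^h\ge M$ of them, contrary to typicality.

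So a visible node at most $h$ levels below $u$ has been tested. As $u$ is not refuted, either $z_j\in T_u$, or the distance $k=\operatorname{dist}(u\wedge z_j,u)$ satisfies $\lambda k\le k+h$. In both cases $v$ descends from the ancestor of $z_j$ in $Q_{j-h'}$. This ancestor does not depend on $v$, which proves the claim.

Lemma 2 now applies with $\Phi(M)=(d+1)M(dM)^\rho$ and $M_0=\lceil AL/q\rceil$ for a large constant $A$. It gives $E[X_k]=O((L/q)^{1+\rho})$. Lemma 1 multiplies this by at most $4ql$.

For part 2, the cone (5) has at most
$$\sum_{k=1}^{D-1}d^{(\lambda-1)k+1}\le C_2\,d^{(\lambda-1)D}$$
nodes, for a constant $C_2$. Take the largest $D$ for which the right side is at most $1/(2q)$, and put $B=d^D$. Then $D=\Theta(L)$ and $B/q=\Theta(q^{-\rho})$. Lemma 4 applies to the stated budget and bounds the probability by $e^{-\Omega(l/L)}$. This is at most $qe^{-ql}$ for small $q$. ∎

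For delays in $\{1,2\}$, the cost per step is thus $q^{-3/2+o(1)}$ on the regular tree and $q^{-(1/2+o(1))\log_3(1/q)}$ on the worst tree.

#### 1.3.5 Unbounded Delays

We now take $a=1$ and $b=\infty$, which is the SI model as formulated in [1], and we fix $p$. Define
$$N^*(l)=\begin{cases}l&\text{if }p^2d<1,\\ l\ln l&\text{if }p^2d=1,\\ l^{1+1/\gamma}&\text{if }p^2d>1,\end{cases}\qquad\text{where }\gamma=\frac{\ln(1/p)}{\ln(p^2d)}.$$

**Theorem 4.** Let $0<\delta<1$ and let $l$ be sufficiently large. The guarantees for PCS below hold for every outbreak on every tree of maximum degree at most $d+1$. The bounds on other algorithms hold for some outbreak with $t_r=l$ on the infinite $(d+1)$-regular tree.

1. PCS finds $s$ within $C_\delta N^*(l)$ tests with probability at least $(1-\delta)(1-p)$. Every algorithm with at most $c_\delta N^*(l)$ tests comes close with probability at most $\delta$.
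2. Let $p^2d>1$ and $C\le K\le l^{1/\gamma}$. PCS finds $s$ within $Kl$ tests with probability at least $\frac{1-p}{2}\exp(-C\,lK^{-\gamma})$. Every algorithm with at most $Kl$ tests comes close with probability at most $2\exp(-c\,lK^{-\gamma})$.

**Proof.** *Upper bounds.* Condition on $s$ being visible, which has probability $1-p$. In round $m$ of Scan($x_k$) there are at most $d^e$ possible nodes at distance $e\ge1$ from the path. Each is tested only if its $e-1$ proper off-path ancestors are hidden. So, given the states of all path nodes, the expectation of $X_k$ is at most $f(g_k)$, where
$$f(g)=\sum_{m=1}^g\Big(1+\sum_{e=1}^md^ep^{e-1}\Big).$$
We have $f(g)=O((pd)^g)$ if $pd>1$, and $f(g)=O(g^2)$ otherwise.

For an integer $h\ge1$, let $\mathcal E_h$ be the event that $g_k\le h$ for all $k$. We use Harris's inequality [10]: under a product measure, two increasing events are nonnegatively correlated, and an increasing and a decreasing event are nonpositively correlated. The events $\{g_k\le h\}$ are increasing in the visible set, and the events $\{g_k\ge g\}$ are decreasing. Hence
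$$P(\mathcal E_h)\ge(1-p^h)^l,\qquad P(g_k\ge g\mid\mathcal E_h)\le p^{g-1}.$$
By (2),
$$E[n_{test}\mid\mathcal E_h]\le2l\sum_{g=1}^hp^{g-1}f(g)\le C_3\,l\cdot\begin{cases}1&\text{if }p^2d<1,\\ h&\text{if }p^2d=1,\\ (p^2d)^h&\text{if }p^2d>1.\end{cases}\tag{7}$$

For part 1, take $h=\lceil\ln(2l/\delta)/\ln(1/p)\rceil$. Then $P(\mathcal E_h)\ge1-\delta/2$ and the bound (7) is $O_\delta(N^*(l))$. Markov's inequality finishes the argument.

For part 2, take the largest $h$ with $2C_3(p^2d)^h\le K$. Then $h\ge1$ and $p^h=O(K^{-\gamma})$. By Markov's inequality, PCS finishes within $Kl$ tests with probability at least $\frac12(1-p^h)^l\ge\frac12\exp(-lp^h/q)$.

*Lower bounds.* In the setting of Section 1.3.2, put $t_{x_k}=l-k$ for $k\le l$, and $t_w=l+|w|$ for all other nodes. Every delay is at least 1.

Suppose first that $p^2d<1$. Once the hidden set is fixed, each test has at most two possible answers, so there are at most $2^N$ possible outputs. A fixed output is close to $s$ with probability at most $d^{-\lfloor l/2\rfloor}$. For $N\le l/4$, the probability of coming close therefore tends to 0.

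Now suppose that $p^2d\ge1$, and put $\alpha=\ln(1/p)/\ln(pd)\in(0,1]$. Let the checkpoints be the visible nodes of the ray, and let $n=\lfloor ql/4\rfloor$. Then $|y_n|\le l/2$ except with probability $e^{-\Omega(l)}$. We redefine $W_i=\infty$ when $|y_i|>l/2$, which does not affect (3).

If $|y_i|\le l/2$, Lemma 3 applies for any $D\le l/2$, with $B=d^D$. The cone consists of the path nodes strictly between $y_i$ and $x$, and the reference time of a proper descendant $w$ of $y_i$ is $l+|w|$. For $j\ge1$, take the least $D$ with $(pd)^D\ge12j$. Then
$$P(W_i\ge j\mid\mathcal F_i)\ge\frac{p^D}{2}-\frac{3j}{d^D}\ge\frac{p^D}{4}\ge c_1j^{-\alpha},\tag{8}$$
where $c_1=12^{-\alpha}p/4$. We use only values of $j$ that are at most polynomial in $l$, so $D\le l/2$ holds for large $l$.

If $p^2d=1$, then $\alpha=1$. Put $Y_i=\min\{W_i,\sqrt l\}$. Integrating (8) gives $E[Y_i\mid\mathcal F_i]\ge\frac{c_1}2\ln l$. The martingale differences $Y_i-E[Y_i\mid\mathcal F_i]$ are bounded by $\sqrt l$, so Azuma's inequality gives
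$$P\Big(\sum_{i<n}Y_i\le\frac{c_1}4n\ln l\Big)\le e^{-\Omega(\ln^2l)}.$$
Together with (3), this proves part 1 in the critical case.

If $p^2d>1$, then $\alpha<1$ and $\gamma=\alpha/(1-\alpha)$. Take $j=(AK)^{1/(1-\alpha)}$ and $\pi=c_1j^{-\alpha}$, where the constant $A$ is large enough that $jn\pi/2\ge Kl+1$. The number of $i<n$ with $W_i\ge j$ stochastically dominates $\mathrm{Bin}(n,\pi)$. Under (3), this number is at most $n\pi/2$. So the probability of coming close is at most
$$e^{-n\pi/8}+e^{-\Omega(l)}\le2\exp(-c\,lK^{-\gamma}).$$
This proves part 2. Taking $K=c_\delta l^{1/\gamma}$ gives the remaining case of part 1. ∎

For $p<1/\sqrt d$, Theorem 4 improves the dependence on $l$ in all three guarantees of [1]. The success probability can be made arbitrarily close to $1-p$, with $O(l)$ queries of each kind. For $p>1/\sqrt d$, this is impossible. If the number of tests is capped at $\Theta(l\log t_r)$, the order of the RWS bound, the best worst-case success probability is $\exp(-\Theta(l/\log^\gamma l))$.

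The closest earlier result to Theorem 4 is due to Boczkowski, Feige, Korman and Rodeh [8]. They find a threshold of order $1/\sqrt\Delta$ for searching trees of maximum degree $\Delta$ whose nodes hold permanently faulty pointers to the target. The idea behind (8), that rare bursts of noise give the search effort a Pareto tail, goes back to Jacobs and Berlekamp's lower bound for sequential decoding [9]. Theorem 4 gives, for hidden infection times and arbitrary tests, the exact threshold, the cost at and above it, and the order of the success exponent for intermediate budgets.

### 1.4 Limitations

The results are theoretical, and we report no experiments. The lower bounds use worst-case delays, fixed before the hidden set is drawn. They do not apply to the independent geometric delays simulated in [1], although the guarantees for PCS in Theorem 4 do. Theorems 1 and 3 are asymptotic in $q$, and the factors in the last column of the table in Section 1.1 remain undetermined. On particular families of trees, contact queries may still reduce the number of tests.
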